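# Thresholds for Convergence of the Weiszfeld Procedure in Random Minisum Location Problems with $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract**—The generalized Weiszfeld procedure for minisum location with $l_p$ distances in $\mathbb R^N$ loses its convergence guarantee when $p>2$. We study it on $m$ demand points drawn independently and uniformly from a box with sides parallel to the axes. The weights are bounded, independent and identically distributed. The following statements hold with probability tending to one as $m\to\infty$. For fixed $N\ge2$ and $p>2$ with $\min(N,p)\le3$, the unmodified procedure converges to the optimum from almost every starting point. If $\min(N,p)>3$, there are boxes for which it diverges from almost every starting point, and the cube is one of them when $(N-3)(p-3)\ge4$. In a rectangle, convergence persists for $3\le p=o(m/\log^2m)$, whereas for equal weights and odd $m$ it fails when $p/m\to\infty$.

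**Keywords**—Minisum location, $l_p$ norm, Weiszfeld procedure, Random demand points, Convergence.

## 1. INTRODUCTION

In the single facility minisum problem, one is given demand points $a_1,\dots,a_m\in\mathbb R^N$ with weights $w_i>0$, and seeks a solution $x^*$ of

$$\min W(x)=\frac1m\sum_{i=1}^m w_i\|x-a_i\|,\qquad \|u\|=\Big[\sum_{t=1}^N|u_t|^p\Big]^{1/p}. \tag{1}$$

The best known solution method is the iteration of Weiszfeld [1]. Its convergence, for sequences that avoid the singular points, was established by Kuhn [2] for $p=2$ and by Brimberg and Love [3] for $1\le p\le2$. For $p>2$ the descent property is lost, and the iterates need not converge [3,4]. Later work on this range has therefore changed the algorithm. Üster and Love [5] introduce a step size factor, and Rodríguez-Chía and Valero-Franco [6] prove global convergence of a modified scheme based on an approximating problem.

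Brimberg and Chen [7] study the starting points that lead to a singularity. They close with experiments on the *unmodified* procedure, including uniform points in a square and a rectangle with $p$ as large as 25. No run met a singularity, but for such $p$ this does not imply convergence. Does the procedure solve problems of this kind? If so, does it matter that the experiments were planar?

We answer both questions affirmatively for large $m$. For uniform demand in an axis-parallel box, the procedure converges with high probability for every fixed $p>2$ when $N=2$ or $3$. In the four-dimensional cube it diverges for $p\ge7$. In a rectangle, $p$ may be nearly as large as $m$, and for equal weights and odd $m$ this is sharp up to a factor $\log^2m$. To our knowledge, these are the first global convergence theorems for the unmodified procedure with $p>2$ on the standard random test problems.

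Several earlier ideas are related. Step sizes based on the local behaviour of the iteration appear in [8–10], and our calculation at the optimum is in the same spirit. The role of $p=3$ is familiar from reweighted least squares [11]. For Euclidean distances, Zhang and Carlsson [12] analyze the procedure with continuous demand, and Drezner and Simchi-Levi [13] study the probability that the optimum is a demand point. The main work here is to control the iteration on the whole box without a descent property, including near the demand points, where the law of large numbers is not uniform.

Section 2 reviews the procedure and proves three deterministic lemmas. Section 3 treats continuous demand, and Section 4 derives the theorems for random problems.

## 2. THE ITERATIVE PROCEDURE FOR $p>2$

Throughout, $N\ge2$, $p>2$, and $|\cdot|$ is the Euclidean norm or the associated matrix norm. For $u\ne0$, put

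$$y_t(u)=\frac{|u_t|^{p-2}}{\|u\|^{p-1}},\qquad g_t(u)=u_ty_t(u).$$

Then $g$ is the gradient of $\|\cdot\|$, and

$$g'(u)=(p-1)\Big[\operatorname{diag}y(u)-\frac{g(u)g(u)^\top}{\|u\|}\Big]. \tag{2}$$

By the Cauchy–Schwarz inequality, $g'(u)$ is positive semidefinite, with null space spanned by $u$ if no coordinate of $u$ vanishes.

Outside the singular set $S=\{a_1,\dots,a_m\}$, the iteration functions are

$$f_t(x)=x_t-\frac{G_t(x)}{s_t(x)},\qquad G=\nabla W,\qquad s_t(x)=\frac1m\sum_iw_iy_t(x-a_i). \tag{3}$$

Thus $f_t(x)$ is a weighted average of the $a_{it}$. The procedure is $x^{q+1}=T(x^q)$, where $T=f$ outside $S$ and $T(a_i)=a_i$. As in [7], a sequence is *regular* if it avoids $S$.

We assume *general position*: the demand points are not collinear, and no two agree in any coordinate. Then $x^*$ is unique, and $s_t>0$ outside $S$. If $x^*\notin S$, then $G(x^*)=0$ and

$$f'(x^*)=I-[\operatorname{diag}s(x^*)]^{-1}G'(x^*). \tag{4}$$

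This matrix is similar to a symmetric matrix.

Near a demand point $a_j$, we use

$$f_t(x)-a_{jt}=\frac{\sum_{i\ne j}w_iy_t(x-a_i)(a_{it}-a_{jt})}{w_jy_t(x-a_j)+\sum_{i\ne j}w_iy_t(x-a_i)}. \tag{5}$$

As $x\to a_j$, the numerator tends to $-\gamma_t$, where $\gamma=\sum_{i\ne j}w_ig(a_j-a_i)$. The point $a_j$ is optimal exactly when $\|\gamma\|_{p'}\le w_j$, where $p'=p/(p-1)$.

Brimberg and Chen [7] assert that $\det f'\ne0$ almost everywhere. Their argument does not exclude a determinant that vanishes on an open set, so we prove the version needed here.

**Lemma 1.** *Fix $m\ge3$, $p$ and the weights. For almost every choice of demand points, inverse images of null sets under $T$ are null. In particular, almost every starting point generates a regular sequence.*

**Proof.** The determinant of $f'(x)$ depends only on $(x-a_1,\dots,x-a_m)$, and is real analytic on each open orthant of $\mathbb R^{mN}$. We show that it does not vanish identically on any orthant.

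Put $a_1=0$, and choose $(v,-a_2,\dots,-a_m)$ in the orthant so that the vector $\gamma$ for $j=1$ has no zero component. This is possible because its components are analytic and nonconstant. By (5), as $\epsilon\downarrow0$, the map $v\mapsto f(\epsilon v)/\epsilon$ converges locally in $C^1$ to the map with components

$$-\frac{\gamma_t}{w_1}\frac{\|v\|^{p-1}}{|v_t|^{p-2}}.$$

In logarithmic coordinates, its Jacobian matrix is $(p-1)\mathbf 1\pi^\top-(p-2)I$, where $\pi_t=|v_t|^p/\|v\|^p$. The determinant is $(2-p)^{N-1}\ne0$. Hence $\det f'(\epsilon v)\ne0$ for small $\epsilon$.

The zero set is therefore null in $\mathbb R^{mN}$. By Fubini's theorem, for almost every choice of demand points, $f$ is a local diffeomorphism outside a null set. The assertions follow. ∎

The next lemma is the counterpart for $p>2$ of Kuhn's observation [2] that nonoptimal demand points repel the iterates.

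**Lemma 2.** *If $x^*\notin S$, every regular sequence has a subsequence bounded away from $S$.*

**Proof.** Suppose that $\operatorname{dist}(x^q,S)\to0$. If $x$ is close to $a_j$ and $t$ maximizes $|x_t-a_{jt}|$, then $y_t(x-a_j)\ge1/(N\|x-a_j\|)$. By (5), $f_t(x)$ is close to $a_{jt}$. No other demand point has this coordinate, so the sequence converges to a single $a_j$.

Write $u^q=x^q-a_j$. If $\gamma_t\ne0$, the denominator in (5) must tend to infinity. Thus $u_t^q\ne0$ for large $q$, and

$$|u^{q+1}_t|=(1+o(1))\frac{|\gamma_t|}{w_j}\frac{\|u^q\|^{p-1}}{|u_t^q|^{p-2}}.$$

Let $\pi_t=|\gamma_t|^{p'}/\|\gamma\|_{p'}^{p'}$ and $P(u)=\prod|u_t|^{\pi_t}$, with products taken over the indices for which $\gamma_t\ne0$. The weighted arithmetic-geometric mean inequality gives $\|u\|^p\ge P(u)^p\prod\pi_t^{-\pi_t}$. Consequently,

$$\frac{P(u^{q+1})}{P(u^q)}=(1+o(1))\Big(\frac{\|u^q\|}{P(u^q)}\Big)^{p-1}\prod\Big(\frac{|\gamma_t|}{w_j}\Big)^{\pi_t}\ge(1+o(1))\frac{\|\gamma\|_{p'}}{w_j}.$$

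Since $a_j$ is not optimal, $P(u^q)$ is eventually positive and increasing. This contradicts $u^q\to0$. ∎

To prove divergence, we use a standard stable set argument (compare [14]).

**Lemma 3.** *Suppose that $p>3$, $x^*\notin S$, the conclusion of Lemma 1 holds, and $f'(x^*)$ has an eigenvalue below $-1$. Then for almost every starting point the sequence has no limit.*

**Proof.** Since $p>3$, $f$ is $C^1$ near $x^*$. Use coordinates that diagonalize $f'(x^*)$, with the maximum norm. Let $\Lambda>1$ be the spectral radius. Consider the cone of vectors whose norm is attained at a coordinate with eigenvalue of modulus $\Lambda$.

Take a sufficiently small closed ball $U$ about $x^*$. If $x,z\in U$ and $x-z$ is in the cone, then $f(x)-f(z)$ is in the cone and is at least $(1+\Lambda)/2$ times as long. Hence the compact set $Z$ of points whose orbits stay in $U$ meets each line parallel to a leading eigenvector at most once. Therefore $Z$ is null.

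By Lemma 2, the limit of a convergent regular sequence lies outside $S$. It is a zero of $G$, and so equals $x^*$. Such a sequence eventually enters $Z$. By Lemma 1, this happens only for a null set of starting points. ∎

## 3. ANALYSIS OF CONTINUOUS DEMAND

Let $B=\prod_t[-\alpha_t,\alpha_t]$. Let $\rho$ be a bounded probability density that vanishes outside $B$ and is even in each coordinate. Define the convolutions

$$\bar G=g*\rho,\qquad \bar H=g'*\rho,\qquad \bar s_t=y_t*\rho.$$

Since $1/|u|$ is locally integrable, these functions are continuous and $\bar G'=\bar H$. The matrix $\bar H(x)$ is positive definite. By symmetry, $\bar H(0)$ is diagonal and $\bar G_t$ vanishes when $x_t=0$. Hence

$$\bar G_t(x)=b_t(x)x_t,\qquad b_t(x)=\int_0^1\bar H_{tt}(x_1,\dots,\theta x_t,\dots,x_N)\,d\theta>0.$$

With continuous demand, the iteration becomes

$$x_t\mapsto(1-R_t(x))x_t,\qquad R_t(x)=b_t(x)/\bar s_t(x).$$

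The issue is whether the continuous functions $R_t$ stay below 2. By (2),

$$R_t(x)<p-1\quad\text{when }x_t=0. \tag{6}$$

Write $x=(x_1,x')$, $B=[-\alpha_1,\alpha_1]\times B'$, and $\psi(v)=(1+\|v\|^p)^{-(p-1)/p}$ for $v\in\mathbb R^{N-1}$.

**Lemma 4.** *Let $x\in B$.*

*(a) If $p\le3$, then $R_t(x)<2$.*

*(b) If $\rho$ is uniform on $B$ and $N\in\{2,3\}$, then $R_t(x)<N-1$ for every $p>2$.*

**Proof.** Take $t=1$ and $x_1\ge0$. If $x_1>0$, the inequality $R_1(x)<2$ is equivalent to

$$\int(x_1+z_1)\,y_1(x-z)\rho(z)\,dz>0. \tag{7}$$

The factor $x_1+z_1$ is positive for $|z_1|<x_1$. For $z_1>x_1$, we pair $z_1$ with $-z_1$. If $k(u)/u$ is strictly decreasing for $u>0$, then

$$
\begin{aligned}
&(x_1+z_1)k(z_1-x_1)+(x_1-z_1)k(z_1+x_1)\\
&\qquad=(z_1^2-x_1^2)\Big[\frac{k(z_1-x_1)}{z_1-x_1}-\frac{k(z_1+x_1)}{z_1+x_1}\Big]>0.
\end{aligned}\tag{8}
$$

(a) For each fixed $z'$, the function $k(u)=y_1(u,x'-z')$ has this property when $p\le3$. This proves (7). The case $x_1=0$ follows from (6).

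(b) Here we integrate over $z'$ before pairing. Put

$$k(u)=\int_{B'}y_1(u,x'-z')\,dz'=u^{N-2}\int_{(B'-x')/u}\psi(v)\,dv. \tag{9}$$

The box $B'-x'$ contains the origin, so the last integral decreases strictly with $u$. For $N=3$, (8) now proves (7). For $N=2$, $k$ itself is strictly decreasing, and for $x_1>0$,

$$x_1\bar s_1(x)-\bar G_1(x)=\frac1{\operatorname{vol}B}\int_0^{\alpha_1}z_1\big[k(|z_1-x_1|)-k(z_1+x_1)\big]dz_1>0.$$

Finally, if $x_1=0$, integration of $\partial_1g_1$ in the first coordinate gives, in every dimension,

$$R_1(x)=\frac{\alpha_1k(\alpha_1)}{\int_0^{\alpha_1}k(u)\,du}<N-1. \tag{10}$$

This completes the proof. ∎

At the origin, more can be computed. Define $R^*$ by

$$\frac1{R^*}=\frac1{N-1}+\frac1{p-1}.$$

Then $R^*-2$ has the sign of $(N-3)(p-3)-4$.

**Lemma 5.**

*(a) If $\rho(z)$ depends only on $\|z\|$, then $R_t(0)=R^*$.*

*(b) If $\rho$ is nonincreasing in each $|z_j|$, then $R_t(0)<N-1$.*

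*(c) If $\rho$ is uniform on a cube, then $R_t(0)>R^*$.*

*(d) If $\rho$ is uniform on $[-\alpha,\alpha]\times[-1,1]^{N-1}$, then $R_1(0)\to\min(N,p)-1$ as $\alpha\downarrow0$.*

**Proof.** (a) The substitution $|z_j|^p=\zeta_j$ shows that the vector with components $\pi_j=|z_j|^p/\|z\|^p$ is independent of $\|z\|$ and has the Dirichlet distribution with all parameters $1/p$. After weighting by $y_t(z)=\pi_t^{1-2/p}/\|z\|$, the variable $\pi_t$ has the beta distribution with parameters $(p-1)/p$ and $(N-1)/p$. By (2), $R_t(0)$ is the weighted mean of $(p-1)(1-\pi_t)$. This equals $(p-1)(N-1)/(N+p-2)=R^*$.

(b) Take $t=1$. Homogeneity gives $\sum_j\partial_j(z_jy_1)=(N-1)y_1$ almost everywhere. Therefore

$$(N-1)\bar s_1(0)-\bar H_{11}(0)=\sum_{j\ne1}\int\partial_j(z_jy_1)\,\rho\,dz. \tag{11}$$

On a line parallel to axis $j$, the function $\rho$ is a mixture of indicators of intervals $[-h,h]$. Each contributes $2h\,y_1|_{z_j=h}$, which is positive when $z_1\ne0$.

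(c) Scale the cube to $[-1,1]^N$. Evaluating (11) on its faces gives

$$\frac1{R_1(0)}=\frac1{N-1}+\frac{\int|v_1|^{p-2}\psi(v)\,dv}{\int\psi(v)\,dv},$$

where both integrals are over $[-1,1]^{N-1}$. Since $\psi$ decreases strictly with $|v_1|$, the last ratio is smaller than $\int_0^1v^{p-2}dv=1/(p-1)$.

(d) Take $x'=0$ in (9). As $u\downarrow0$, $k(u)$ is asymptotic to a positive constant times $u^{p-2}$ if $p<N$, times $u^{N-2}$ if $p>N$, and times $u^{N-2}\log(1/u)$ if $p=N$. Now use the equality in (10). ∎

## 4. ANALYSIS OF RANDOM PROBLEMS

Let the $a_i$ be independent with a density $\rho$ as in Section 3. Let the weights be positive, bounded, independent and identically distributed, and independent of the points. Equal weights are allowed. We normalize their mean to 1. For $m\ge4$, general position holds almost surely, even after one point is deleted.

We abbreviate "with probability tending to one as $m\to\infty$" to *w.h.p.* Two regimes are treated together:

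- **Regime I:** $N$, $p$ and $\rho$ are fixed.
- **Regime II:** $N=2$, $\rho$ is uniform on a fixed rectangle $B$, and $3\le p=o(m/\log^2m)$.

The positive constants $c,C$ may change from line to line. They do not depend on $m$, nor on $p$ when $p$ varies. Let $d(u)=|u|$ in Regime I. In Regime II, let $d(u)$ be the distance from $u$ to the diagonals $|u_1|=|u_2|$. In both cases $d$ is 1-Lipschitz and $d(u)\le|u|$.

**Lemma 6.** *In both regimes,*

$$|g|\le C,\qquad y_t(u)\le \frac C{|u|},\qquad |g'(u)|\le C\min\Big\{\frac p{|u|},\frac1{d(u)}\Big\},$$

*and $\int_{|u|\le r}|g'|\le Cr$ for $r\le\operatorname{diam}B$. On $B$, we have $c\le b_t\le C$ and $\bar s_t\ge c$. In Regime II, the continuity of $\bar H$ at the origin is uniform in $p$.*

**Proof.** Regime I follows from homogeneity and compactness. The first two bounds are immediate in Regime II as well.

In the plane, put $M=\|u\|_\infty$ and $\tau=\min(|u_1|,|u_2|)/M$. By (2),

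$$|g'(u)|=\operatorname{tr}g'(u)=\frac{(p-1)\tau^{p-2}}M\cdot\frac{1+\tau^2}{(1+\tau^p)^{2-1/p}}. \tag{12}$$

The last factor lies in $[1/4,2]$. The pointwise bounds follow because $(p-1)\tau^{p-2}(1-\tau)\le1$ and $M(1-\tau)=\sqrt2\,d(u)$. Along an axis-parallel line missing the origin, the integral of $|g'|$ is at most

$$4+\frac{4(p-1)}{p-2}\le12.$$

This gives the integral bound, and also $b_t\le C$.

Next,

$$\bar H_{t1}(x)=\frac1{\operatorname{vol}B}\int_{-\alpha_2}^{\alpha_2}\big[g_t(x_1+\alpha_1,x_2-v)-g_t(x_1-\alpha_1,x_2-v)\big]dv,$$

and similarly for the second column. The line integral bound makes $\bar H$ Lipschitz inside $B$, uniformly in $p$. For $t=1$, both terms contribute nonnegative amounts. Since $|g_1(u)|\ge1/2$ when $|u_1|\ge|u_2|$, we obtain $\bar H_{11}\ge\min(\alpha_1,\alpha_2)/(2\operatorname{vol}B)$ on $B$. The same holds for $\bar H_{22}$. Thus $b_t\ge c$, and Lemma 4(b) gives $\bar s_t\ge b_t$. ∎

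The functions $s_t$ are unbounded near each demand point, so they cannot converge uniformly to $\bar s_t$. However, a large denominator only shortens a step, and a lower bound will suffice. The gradient needs more care: its error must be small relative to $|x-x^*|$ at every scale.

**Lemma 7.** *In either regime, for each fixed $\eta>0$, the following hold w.h.p. We have $x^*\notin S$, $|x^*|\le\eta$, and $|s_t(x^*)-\bar s_t(x^*)|\le\eta$. Moreover, for all $x\in B\setminus S$ and all $t$,*

$$s_t(x)\ge\bar s_t(x)-\eta,\qquad |G_t(x)-b_t(x)(x_t-x_t^*)|\le\eta\|x-x^*\|_\infty. \tag{13}$$

**Proof.** Put $\delta=(p/m)^{1/2}$, so that $\delta\log m\to0$. Let $\chi(u)=\chi_0(|u|/\delta)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. For a kernel $\kappa$, write

$$A\kappa(x)=\frac1m\sum_iw_i\kappa(x-a_i).$$

Estimates involving $o(\cdot)$ are in probability and uniform over $x\in B$.

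*Step 1: distant points.* Let $\kappa$ be an entry of one of

$$\chi g,\qquad(\chi g)',\qquad\chi g',\qquad\chi y_t,\qquad(1-\chi)/\delta.$$

By Lemma 6, $|\kappa|\le Cp/\delta$ and $|\kappa|*\rho\le C$ on $B$. Each variable $w_i\kappa(x-a_i)$ therefore has absolute value and variance at most $Cp/\delta$. Bernstein's inequality bounds the probability of any fixed deviation of $A\kappa(x)$ from its mean by

$$2e^{-cm\delta/p}=2e^{-c/\delta}.$$

This is smaller than every negative power of $m$. The kernels are Hölder continuous with exponent $\min(1,p-2)$ and constants polynomial in $m$. A union bound over a grid of polynomial size thus gives $A\kappa=\kappa*\rho+o(1)$.

Removing the cutoff changes the first four means by $O(\delta)$, and the fifth mean is itself $O(\delta)$. With $F=A(\chi g)$, we obtain

$$
\begin{gathered}
F=\bar G+o(1),\qquad F'=\bar H+o(1),\qquad A(\chi g')=\bar H+o(1),\\
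A(\chi y_t)=\bar s_t+o(1),\qquad A(1-\chi)=o(\delta).
\end{gathered}\tag{14}
$$

Since $s_t\ge A(\chi y_t)$, the first inequality in (13) follows.

*Step 2: stability of the optimum.* Every subgradient of $W$ at $x\in B$ equals $F(x)+o(\delta)$. At $x^*\in B$, zero is a subgradient. Hence $\bar G(x^*)=o(1)$, and $x^*=o(1)$ because $b_t\ge c$.

Outside $S$, the Hessian of $W$ dominates $A(\chi g')$. By (14) and Lemma 6, w.h.p. it dominates $cI$ on a fixed ball about the origin. Thus $W$ is strongly convex on that ball, with segments through $S$ covered by continuity. Convexity then gives, for all $x$,

$$W(x)-W(x^*)\ge c\min\{|x-x^*|^2,|x-x^*|\}.$$

Let $x^{(i)}$ minimize $W$ with its $i$th term deleted. Then $W(x^{(i)})-W(x^*)\le w_i|x^{(i)}-x^*|/m$. For a constant $K$, it follows that w.h.p.

$$|x^{(i)}-x^*|\le K/m\quad\text{for all }i. \tag{15}$$

*Step 3: points near the optimum.* The point $x^{(i)}$ is independent of $a_i$, so $u^{(i)}=x^{(i)}-a_i$ has density at most $\sup\rho$. In both regimes,

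$$\operatorname{vol}\{u:|u|\le5\delta,\ d(u)\le\sigma\}\le C\delta\sigma\qquad(\sigma>0).$$

The probability that some $i$ has $|u^{(i)}|\le5\delta$ and $d(u^{(i)})\le2K/m$ is therefore $O(\delta)$. Summing over dyadic ranges of $d$ also gives

$$\mathbb E\left[\frac{\mathbf 1\{|u^{(i)}|\le5\delta,\ d(u^{(i)})>2K/m\}}{d(u^{(i)})}\right]\le C\delta\log m\to0.$$

Let $J=\{i:|x^*-a_i|\le4\delta\}$. By (15), w.h.p. each $i\in J$ satisfies $|u^{(i)}|\le5\delta$ and $d(x^*-a_i)\ge d(u^{(i)})/2>K/m$. Hence $x^*\notin S$, and Markov's inequality yields

$$\frac1m\sum_{i\in J}\frac1{d(x^*-a_i)}=o(1). \tag{16}$$

Since $y_t\le C/d$, equations (14) and (16) give $s_t(x^*)=\bar s_t(x^*)+o(1)$.

*Step 4: the gradient.* Write $G=F+An$, where $n=(1-\chi)g$. For $|u|\le4\delta$ with $d(u)>0$,

$$|n(u+h)-n(u)|\le C|h|/d(u).$$

For $|h|\ge d(u)/2$, this follows from boundedness. Otherwise it follows by integrating the bound $|n'|\le C/d+C/\delta$ along the segment. By (16), the indices in $J$ contribute $o(1)|x-x^*|$ to $An(x)-An(x^*)$.

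For $i\notin J$, we have $n(x^*-a_i)=0$, and $n(x-a_i)$ can be nonzero only if $|x-x^*|\ge2\delta$. In that case, these indices contribute at most $CA(1-\chi)(x)=o(\delta)$. Using $G(x^*)=0$ and $F'=\bar H+o(1)$, we conclude that

$$G(x)=\bar G(x)-\bar G(x^*)+o(1)|x-x^*|.$$

It remains to compare $\bar G(x)-\bar G(x^*)$ with $[\operatorname{diag}b(x)](x-x^*)$. Choose a small fixed $r>0$. If $|x|,|x^*|\le r$, both vectors differ from $\bar H(0)(x-x^*)$ by a multiple of $|x-x^*|$ that tends to zero with $r$. If $|x|>r$, then w.h.p. $|x-x^*|\ge r/2$, and their difference has components $x_t^*(b_t(x)-b_t(x^*))=o(1)$. This proves (13). ∎

We can now prove the two main theorems. In them, *converges* means converges to $x^*$, and *diverges* means has no limit. By Lemma 1, a statement about every regular sequence covers almost every starting point.

**Theorem 8.** *In the random model of this section, fix $N\ge2$, $p>2$ and $\rho$.*

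*(a) Suppose that $p\le3$, or that $N\le3$ and $\rho$ is uniform on $B$. Then w.h.p. every regular sequence converges.*

*(b) If $\max_tR_t(0)<2$, there is a neighbourhood $V$ of the origin, independent of $m$, such that w.h.p. every regular sequence starting in $V$ converges.*

*(c) If $\max_tR_t(0)>2$, then w.h.p. the procedure diverges from almost every starting point in $\mathbb R^N$.*

*In all cases, $f'(x^*)\to\operatorname{diag}(1-R_t(0))$ in probability.*

**Proof.** We treat (a) and (b) together. In (a), put $Q=B$. In (b), let $Q\subset B$ be a sufficiently small cube centred at the origin. By Lemma 4 and continuity, $R_t\le2-2\epsilon$ on $Q$ for some $\epsilon\in(0,1)$.

Let $c_0$ be a positive lower bound for all $b_t$ and $\bar s_t$ on $B$. Apply Lemma 7 with $\eta\le c_0\epsilon/4$. For $x\in Q\setminus S$, put $\theta_t=b_t(x)/s_t(x)$. Then $0<\theta_t\le2-\epsilon$, so $|1-\theta_t|\le1-\epsilon\theta_t/2$. Equations (3) and (13) give

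$$|f_t(x)-x_t^*|\le|1-\theta_t|\,|x_t-x_t^*|+\frac{\epsilon\theta_t}4\|x-x^*\|_\infty.$$

Therefore

$$\|f(x)-x^*\|_\infty\le\Big(1-\frac{c_0\epsilon}{4\max_ts_t(x)}\Big)\|x-x^*\|_\infty. \tag{17}$$

In (a), all iterates after the starting point lie in $Q$. In (b), take $V=Q/3$. W.h.p. $x^*\in V$, and then (17) keeps every regular sequence starting in $V$ inside $Q$.

In both cases, $\|x^q-x^*\|_\infty$ is nonincreasing for $q\ge1$. By Lemma 2, the $s_t(x^q)$ are bounded along a subsequence. The factor in (17) is thus bounded away from 1 infinitely often, and $x^q\to x^*$.

Letting $x\to x^*$ in (13) shows that $G'(x^*)\to\bar H(0)$ in probability. Lemma 7 also gives $s_t(x^*)\to\bar s_t(0)$. The last assertion follows from (4).

In (c), inequality (6) forces $p>3$, and w.h.p. $f'(x^*)$ has an eigenvalue below $-1$. Lemma 3 applies. ∎

Combining Theorem 8 with Lemma 5 gives the thresholds.

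**Corollary 9.** *Fix $N\ge2$ and $p>2$.*

*(a) The procedure converges w.h.p. from almost every starting point, for uniform demand in each axis-parallel box, if and only if $\min(N,p)\le3$. If $\min(N,p)>3$, there is a box for which it diverges w.h.p. from almost every starting point. The cube is such a box when $(N-3)(p-3)\ge4$.*

*(b) For uniform demand in an $l_p$ ball, Theorem 8(b) applies when $(N-3)(p-3)<4$, and Theorem 8(c) applies when $(N-3)(p-3)>4$.*

*(c) If $N\le3$ and $\rho$ is nonincreasing in each $|z_t|$, Theorem 8(b) applies for every $p>2$.*

When the spectral radius of $f'(x^*)$ is below 1, it bounds the root convergence factor of any sequence of iterates tending to $x^*$ [15, Section 10.1]. For the square, Lemma 5 gives $0<1-R_t(0)<1/p$. Thus, for each fixed $p>2$, convergence in the square is w.h.p. linear with factor less than $1/p$.

We finally ask how large $p$ may be for a given number of planar demand points.

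**Theorem 10.** *Let $\rho$ be uniform on a fixed axis-parallel rectangle, and let $p=p(m)$.*

*(a) If $3\le p=o(m/\log^2m)$, then w.h.p. every regular sequence converges.*

*(b) If the weights are equal, $m\to\infty$ through odd values, and $p/m\to\infty$, then w.h.p. the procedure diverges from almost every starting point.*

**Proof.** (a) This is Regime II. By Lemma 4(b), $R_t<1$ on $B$. By Lemma 6, $c_0$ can be chosen independently of $p$. The proof of Theorem 8(a) applies with $\epsilon=1/2$.

(b) We first show that w.h.p. $x^*\notin S$, and that $s_t(x^*)$ is bounded in probability. Put $\xi=x_1+x_2$ and $\zeta=x_1-x_2$, and let $\xi_i,\zeta_i$ be the corresponding coordinates of $a_i$. Then

$$W_\infty(x):=\frac1m\sum_i\|x-a_i\|_\infty=\frac1{2m}\sum_i\big(|\xi-\xi_i|+|\zeta-\zeta_i|\big).$$

Its minimizer $\tilde x$ is given by the two sample medians. Since $W_\infty\le W\le2^{1/p}W_\infty$,

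$$W_\infty(x^*)-W_\infty(\tilde x)\le C/p. \tag{18}$$

The densities of $\xi_i$ and $\zeta_i$ are symmetric and bounded below near zero, so the medians tend to zero in probability. By Chernoff's bound on a grid, w.h.p. every interval of length $\ell\ge m^{-2/3}$ in a fixed neighbourhood of zero contains at least $cm\ell$ of the $\xi_i$, and likewise for the $\zeta_i$.

At distance $\ell$ from its median, either part of $W_\infty$ therefore has slope of magnitude at least $c\ell$, for $m^{-2/3}\le\ell\le c$. Integration, convexity and (18) give

$$|x^*-\tilde x|\le C(p^{-1/2}+m^{-2/3}).$$

Define $\tilde x^{(i)}$ by the lower medians of the sample with $a_i$ deleted. Each median moves by at most one order statistic, so $|\tilde x^{(i)}-\tilde x|\le Cm^{-2/3}$. Thus w.h.p. $|x^*-\tilde x^{(i)}|\le\epsilon_m$ for all $i$, where $\epsilon_m$ is deterministic and $m\epsilon_m^2\to0$.

Since $\tilde x^{(i)}$ is independent of $a_i$, w.h.p. $|\tilde x^{(i)}-a_i|\ge2\epsilon_m$ for all $i$. On these events, $x^*\notin S$ and

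$$s_t(x^*)\le\frac Cm\sum_i\frac1{|\tilde x^{(i)}-a_i|}.$$

The right side has bounded expectation, which proves the claim.

We now use parity. Let $\tau_i$ be the ratio $\tau$ of Lemma 6 for $u=x^*-a_i$. The larger component of $g(u)$ has absolute value in $[1-\tau_i^p,1]$, and the smaller has absolute value at most $\tau_i^{p-1}$. Hence $g_1(u)+g_2(u)$ lies within $2\tau_i^{p-1}$ of $1$ or $-1$.

These $m$ numbers sum to zero because $G(x^*)=0$. A sum of an odd number of terms $\pm1$ has absolute value at least 1. Therefore $\sum_i\tau_i^{p-1}\ge1/2$, and (12) gives

$$\operatorname{tr}G'(x^*)\ge\frac{cp}m\sum_i\tau_i^{p-2}\ge\frac{cp}{2m}\to\infty.$$

The trace of $[\operatorname{diag}s(x^*)]^{-1}G'(x^*)$ thus tends to infinity in probability. By (4), w.h.p. $f'(x^*)$ has an eigenvalue below $-1$. Lemma 3 completes the proof. ∎

## 4. CONCLUSIONS

For large random problems with uniform demand in axis-parallel boxes, the unmodified Weiszfeld procedure is reliable for every box exactly when $\min(N,p)\le3$. The reason is visible in (9). Integrating over the other coordinates limits the growth of the weighting kernel to $u^{N-2}$, whatever the value of $p$, and growth no faster than $u$ prevents sustained oscillation. Planar experiments such as the uniform ones in [7] are therefore a poor guide to dimensions four and higher. In a rectangle with equal weights and odd $m$, the limit on $p$ is of order $m$, up to a factor $\log^2m$.

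The theorems are asymptotic, so they do not certify the particular problem sizes in [7], and they do not cover general clustered demand. Two further questions remain. For a cube or an $l_p$ ball with $\min(N,p)>3$ and $R_t(0)<2$, we have proved convergence only from a fixed neighbourhood of the centre. Also, Theorem 10 leaves a logarithmic gap, and its divergence argument does not apply to even $m$.
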